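\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{A Short Proof of Nonlinear PI Consensus with Unknown Control Directions under Unbalanced and Switching Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Psillakis and Sun showed that two nonlinear PI laws bring single-integrator (SI) and double-integrator (DI) agents with unknown nonzero constant gains to consensus. Their network switches, with a dwell time and bounded return times, among finitely many digraphs having a jointly strongly connected basis. This note gives a short, self-contained proof of both theorems for the same control laws. One elementary lemma about limit points replaces the whole convergence analysis, including its Barbalat-type lemmas, Laplacian eigenvectors and estimates across switching times. The proof requires only that the edge weights be nonnegative, bounded and measurable, and that the network be uniformly jointly strongly connected in the integral sense. Hence the basis condition and the dwell time can both be dropped. An example shows that a spanning tree does not suffice for these laws.
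\end{abstract}

\begin{IEEEkeywords}
Consensus, nonlinear PI, unknown control directions, switching topologies, maximum principle.
\end{IEEEkeywords}

\section{Introduction}

In a consensus problem, agents that observe only their neighbors must agree on a common value. For linear protocols, it is enough that the weights accumulated over time windows of fixed length connect the network \cite{moreau}. The problem is harder when an agent does not know the sign of its own control gain, since it may then move away from the neighbors it is trying to approach.

Two standard tools for an unknown sign are the Nussbaum gain \cite{nussbaum} and the nonlinear PI method \cite{ortega}. Psillakis \cite{psillakis} applied the latter to SI and DI agents whose graph switches among balanced, strongly connected digraphs. Nussbaum-type designs are available for fixed strongly connected digraphs \cite{transformation} and for several classes of time-varying networks \cite{wzs,wps2020}. These use controllers different from the ones studied here.

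The closest work is that of Wang, Psillakis and Sun \cite{wps}. Their Theorems 1 and 2 give nonlinear PI laws that achieve consensus over switching digraphs with a jointly strongly connected basis. After establishing boundedness, their proof takes four steps, which we describe for SI agents with states $x_i$ and neighborhood errors $e_i$. A Barbalat lemma for discontinuous functions gives $x_ie_i\to0$. A lemma on uniformly piecewise continuous derivatives turns $x_i\dot x_i\to0$ into $\dot x_i\to0$. A positive left null vector of a reduced Laplacian gives approximate agreement inside each active basis bicomponent. Finally, estimates across the switching times preserve this agreement while the bicomponent is inactive. We know of no other proof of these theorems.

The main contribution of this note is to replace all four steps by one short argument (Lemma \ref{lem:consensus}). The derivative of $x_i^3$ is square integrable, so the state is nearly constant on late time windows. At a limit point, an agent of largest absolute value has $x_i(x_i-x_k)\geq0$ for every $k$. Nothing can then cancel in $x_ie_i$, and that agent must agree with its neighbors. The same lemma applies directly to the positions of DI agents. Since only integrals of the weights enter, the theorems are obtained under a weaker assumption than in \cite{wps}.

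The ingredients have precedents. The control laws and the identities for $\dot S_i$ and $\dot R_i$ below are from \cite{wps}. Lemma \ref{lem:barrier} is a one-sided form of the boundedness lemma of \cite{psillakis}, reproved here for completeness. Examining a trajectory on late windows, where a square-integrable output is small, is the idea behind integral invariance principles \cite{byrnes}; it was used for consensus without a dwell time in \cite{lee}. Following an agent of largest absolute value is a known device for linear protocols, see for example \cite{haskovec}. Differentiating a cube is the device of Tao's alternative to Barbalat's lemma \cite{tao}. None of these results is assumed in the proofs.

Section \ref{sec:prelim} states the lemmas and the problem. Section \ref{sec:main} proves the two theorems. Section \ref{sec:examples} examines the connectivity assumption through two examples, and Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

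\textbf{Notations:} $\mathcal L_1$, $\mathcal L_2$ and $\mathcal L_\infty$ denote the integrable, square-integrable and bounded measurable functions on $[0,\infty)$. Equations involving time derivatives hold almost everywhere.

\section{Problem formulation and preliminaries}\label{sec:prelim}

\subsection{Preliminaries}

Beyond elementary analysis, we use only the Carath\'eodory existence, uniqueness and continuation theorem \cite[Sec.~I.5]{hale}, in the following form. Let $f(t,\xi)$ be measurable in $t\geq0$. On each bounded set of $\xi\in\mathbb R^d$, let it be bounded and Lipschitz in $\xi$, uniformly in $t$. Then, for each $\xi(0)$, the equation $\dot\xi=f(t,\xi)$ has a unique locally absolutely continuous solution on a maximal interval $[0,t_f)$, and $t_f=\infty$ if this solution is bounded.

The first lemma will provide boundedness.

\begin{lemma}\label{lem:barrier}
Let $b\neq0$, let $m:[0,t_f)\to\mathbb R$ be locally integrable, and let $P:[0,t_f)\to\mathbb R$ be locally absolutely continuous with
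\[
\dot P=(1+bP\cos P)\,m .
\]
Then $P$ is bounded above on $[0,t_f)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:barrier}.
\end{proof}

The network is a time-varying digraph $\mathcal G(t)$ on $\mathcal V=\{1,\dots,N\}$ with weights $a_{ik}(t)\geq0$. The edge from $k$ to $i$ is present when $a_{ik}(t)>0$. The Laplacian $L(t)$ acts on $y\in\mathbb R^N$ by
\[
(L(t)y)_i=\sum_{k=1}^N a_{ik}(t)(y_i-y_k).
\]
A digraph is strongly connected exactly when every nonempty proper subset of its nodes receives an edge from outside. We assume an integrated form of this property.

\begin{assumption}\label{as:graph}
The weights $a_{ik}$ are nonnegative, bounded and measurable. There exist $T,\delta>0$ such that, for all sufficiently large $t$ and every nonempty $U\subsetneq\mathcal V$,
\begin{equation}\label{eq:cut}
\sum_{i\in U}\sum_{k\notin U}\int_t^{t+T}a_{ik}(s)\,ds\geq\delta .
\end{equation}
\end{assumption}

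The next lemma contains the convergence argument.

\begin{lemma}\label{lem:consensus}
Let Assumption \ref{as:graph} hold. Let $x:[0,\infty)\to\mathbb R^N$ be bounded and locally absolutely continuous, and put $e=Lx$. If $x_i\dot x_i\in\mathcal L_2$ and $x_ie_i\in\mathcal L_2$ for every $i$, then $x_i(t)-x_k(t)\to0$ as $t\to\infty$ for all $i,k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:consensus}.
\end{proof}

We now recall the networks considered in \cite{wps}.

\begin{definition}\label{def:recurrent}
The network \emph{switches recurrently} among fixed weighted digraphs $\mathcal G_1,\dots,\mathcal G_M$ on $\mathcal V$ if $\mathcal G(t)$ is piecewise constant with these values and there exist $\tau_{\min},\tau_{\max}>0$ such that:
\begin{enumerate}
\item consecutive switching times are at least $\tau_{\min}$ apart;
\item each $\mathcal G_\ell$ is active at some time, and returns within time $\tau_{\max}$ whenever it is switched off.
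\end{enumerate}
\end{definition}

\begin{remark}\label{rem:basis}
A basis bicomponent of a digraph is a strongly connected subgraph that receives no edge from the remaining nodes. Assumption 1 of \cite{wps} requires recurrent switching together with a \emph{jointly strongly connected basis}: the union of all basis bicomponents of $\mathcal G_1,\dots,\mathcal G_M$ must be a strongly connected graph on $\mathcal V$. We use only the consequence that the larger graph $\bigcup_\ell\mathcal G_\ell$ is strongly connected.
\end{remark}

\begin{lemma}\label{lem:switch}
Assumption \ref{as:graph} holds if the network switches recurrently among digraphs whose union is strongly connected. In particular, it holds under Assumption 1 of \cite{wps}, and for a fixed strongly connected digraph.
\end{lemma}
\begin{proof}
See Appendix \ref{app:switch}.
\end{proof}

\subsection{Problem formulation}

The agents $i\in\mathcal V$ have either the SI dynamics
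\begin{equation}\label{eq:si}
\dot x_i=b_iu_i
\end{equation}
or the DI dynamics
\begin{equation}\label{eq:di}
\dot x_i=v_i,\qquad \dot v_i=b_iu_i ,
\end{equation}
with scalar positions $x_i$, velocities $v_i$ and inputs $u_i$.

\begin{assumption}\label{as:gain}
Each $b_i$ is a nonzero constant, whose sign and size are not available to the controller.
\end{assumption}

We must show that the control laws of \cite{wps} keep all states and inputs bounded and give
\begin{equation}\label{eq:goalx}
\lim_{t\to\infty}\big(x_i(t)-x_k(t)\big)=0,\qquad i,k\in\mathcal V,
\end{equation}
and, for DI agents, also
\begin{equation}\label{eq:goalv}
\lim_{t\to\infty}\big(v_i(t)-v_k(t)\big)=0,\qquad i,k\in\mathcal V.
\end{equation}

\section{Main results}\label{sec:main}

Throughout, $e=Lx$, and the design constants $\lambda_1,\lambda_2,\rho>0$ are arbitrary.

\subsection{Consensus of SI agents}

\begin{theorem}\label{th:si}
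Let Assumptions \ref{as:graph} and \ref{as:gain} hold, and apply to the agents \eqref{eq:si} the control law
\begin{equation}\label{eq:usi}
u_i=S_i\cos(S_i)\,e_i\,(\lambda_1x_ie_i+\lambda_2z_i),
\end{equation}
where $z_i=\int_0^t x_ie_i\,ds$ and
\begin{equation}\label{eq:S}
S_i=\frac{x_i^2}{2}+\lambda_1\int_0^t x_i^2e_i^2\,ds+\frac{\lambda_2}{2}z_i^2 .
\end{equation}
Then, for every $x(0)$, the solution exists on $[0,\infty)$, all $x_i$ and $u_i$ are bounded, and \eqref{eq:goalx} holds.
\end{theorem}

\begin{proof}
With the integrals taken as additional states, the closed loop is smooth in the state and the bounded weights. It therefore has a unique maximal solution on some $[0,t_f)$. Differentiating \eqref{eq:S} gives
\[
\dot S_i=(1+b_iS_i\cos S_i)\,x_ie_i(\lambda_1x_ie_i+\lambda_2z_i).
\]
By Lemma \ref{lem:barrier}, $S_i$ is bounded above, so each of the nonnegative terms in \eqref{eq:S} is bounded. Hence $t_f=\infty$, the signals $x_i,e_i,z_i,S_i,u_i$ are bounded, and $x_ie_i\in\mathcal L_2$. Moreover,
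\[
x_i\dot x_i=\big[b_iS_i\cos(S_i)(\lambda_1x_ie_i+\lambda_2z_i)\big]\,x_ie_i\in\mathcal L_2 ,
\]
because the bracket is bounded. Lemma \ref{lem:consensus} gives \eqref{eq:goalx}.
\end{proof}

This recovers Theorem 1 and Corollary 1 of \cite{wps}.

\begin{corollary}\label{cor:si}
Under Assumption \ref{as:gain}, the conclusions of Theorem \ref{th:si} hold for recurrent switching with a jointly strongly connected basis, and for a fixed strongly connected digraph.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:switch} and Theorem \ref{th:si}.
\end{proof}

\subsection{Consensus of DI agents}

Put $q=v+\rho x$ and $r=Lq$.

\begin{theorem}\label{th:di}
Let Assumptions \ref{as:graph} and \ref{as:gain} hold, and apply to the agents \eqref{eq:di} the control law
\begin{equation}\label{eq:udi}
\begin{aligned}
u_i&=R_i\cos(R_i)\,w_i,\\
w_i&=(\rho+1)v_i+r_i(\lambda_1q_ir_i+\lambda_2\bar z_i),
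\end{aligned}
\end{equation}
where $\bar z_i=\int_0^t q_ir_i\,ds$ and
\begin{equation}\label{eq:R}
R_i=\frac{q_i^2}{2}+\frac{\rho x_i^2}{2}+\int_0^t(\lambda_1q_i^2r_i^2+v_i^2)\,ds+\frac{\lambda_2}{2}\bar z_i^2 .
\end{equation}
Then, for every $x(0)$ and $v(0)$, the solution exists on $[0,\infty)$, all $x_i$, $v_i$ and $u_i$ are bounded, and \eqref{eq:goalx} and \eqref{eq:goalv} hold. In fact, $v_i(t)\to0$ for every $i$.
\end{theorem}

\begin{proof}
As before, there is a unique maximal solution on some $[0,t_f)$. Since $\rho x_iv_i+v_i^2=q_iv_i$,
\begin{align*}
\dot R_i&=q_i(b_iu_i+\rho v_i)+q_iv_i+q_ir_i(\lambda_1q_ir_i+\lambda_2\bar z_i)\\
&=(1+b_iR_i\cos R_i)\,q_iw_i .
\end{align*}
By Lemma \ref{lem:barrier}, each of the nonnegative terms in \eqref{eq:R} is bounded, and so is $v=q-\rho x$. Hence $t_f=\infty$, the signals $x_i,v_i,q_i,r_i,u_i$ are bounded, and $v_i,\,q_ir_i\in\mathcal L_2$.

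It follows that $x_i\dot x_i=x_iv_i\in\mathcal L_2$. From $\rho x=q-v$, $\rho e=r-Lv$ and the boundedness of $L$, we also get
\[
\rho^2x_ie_i=q_ir_i-v_ir_i-\rho x_i(Lv)_i\in\mathcal L_2 .
\]
Lemma \ref{lem:consensus} gives \eqref{eq:goalx}. Finally, $\frac{d}{dt}v_i^3=3b_iu_iv_i^2\in\mathcal L_1$, so $v_i$ has a finite limit. This limit is zero because $v_i\in\mathcal L_2$.
\end{proof}

This recovers Theorem 2 and Corollary 2 of \cite{wps}.

\begin{corollary}\label{cor:di}
Under Assumption \ref{as:gain}, the conclusions of Theorem \ref{th:di} hold for recurrent switching with a jointly strongly connected basis, and for a fixed strongly connected digraph.
\end{corollary}
\begin{proof}
Combine Lemma \ref{lem:switch} and Theorem \ref{th:di}.
\end{proof}

\section{Examples}\label{sec:examples}

\emph{Example 1 (no basis condition and no dwell time).} Take a directed ring on $N\geq2$ nodes with unit weights, and activate one edge at a time. During $[n-1,n)$, go around the ring $n$ times, giving each edge slots of length $1/(nN)$. Every active graph is acyclic, so its basis bicomponents are single nodes and their union has no edges. There is also no dwell time. Nevertheless, Assumption \ref{as:graph} holds with $T=2$ and $\delta=1/N$, so both theorems apply.

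\emph{Example 2 (a spanning tree is not enough).} Suppose that some nonempty $U\subsetneq\mathcal V$ never receives an edge from outside. For instance, $U$ may consist of the root of a fixed directed tree. Set $x_i\equiv1$ on $U$ and $x_i\equiv0$ elsewhere, with $v\equiv0$ for DI agents. Then $e_i=0$ on $U$ and $x_i=0$ off $U$, so $x_ie_i=0$ and $q_ir_i=\rho^2x_ie_i=0$ for every $i$. The inputs \eqref{eq:usi} and \eqref{eq:udi} vanish, and this constant state is a solution without consensus.

Together with Lemma \ref{lem:switch} and the two theorems, Example 2 gives an exact criterion. Under recurrent switching and Assumption \ref{as:gain}, each of the two laws achieves consensus from every initial state if and only if $\bigcup_\ell\mathcal G_\ell$ is strongly connected.

\section{Conclusion}\label{sec:conclusion}

The consensus theorems of \cite{wps} rest on two facts. The argument of the nonlinear gain cannot cross a zero of $1+b_is\cos s$, which yields bounded states and square-integrable signals $x_i\dot x_i$ and $x_ie_i$. A maximum principle at limit points then yields agreement. The same reasoning covers SI and DI agents on any network with bounded measurable nonnegative weights that satisfies the connectivity condition \eqref{eq:cut}.

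\appendices

\section{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}
\begin{proof}
Let $g(s)=1+bs\cos s$. The values $g(n\pi)=1+(-1)^nbn\pi$ alternate in sign for large $n$, so $g$ has a zero $p>P(0)$. Write $g(s)=(s-p)h(s)$ with $h$ continuous. Then $P-p$ solves a scalar linear equation, and for $t<t_f$
\[
P(t)-p=(P(0)-p)\exp\int_0^t h(P(s))m(s)\,ds<0 .
\]
Thus $P<p$ on $[0,t_f)$.
\end{proof}

\section{Proof of Lemma \ref{lem:consensus}}\label{app:consensus}
\begin{proof}
Since $x$ is bounded, it suffices to show that every limit $c=\lim_n x(\theta_n)$ with $\theta_n\to\infty$ has equal entries. Put $I_n=[\theta_n,\theta_n+T]$. By the Cauchy--Schwarz inequality, $\int_{I_n}|f|\to0$ for every $f\in\mathcal L_2$.

First take $f=\frac{d}{dt}x_i^3=3x_i\,(x_i\dot x_i)$. This gives $\sup_{I_n}|x_i^3-c_i^3|\to0$, and hence $\sup_{I_n}|x_i-c_i|\to0$, for every $i$. Next take $f=x_ie_i=\sum_k a_{ik}x_i(x_i-x_k)$. The weights are bounded, so replacing $x$ by $c$ changes $\int_{I_n}f$ by a quantity tending to zero. Therefore
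\begin{equation}\label{eq:limit}
\sum_{k=1}^N c_i(c_i-c_k)\int_{I_n}a_{ik}(s)\,ds\to0,\qquad i\in\mathcal V .
\end{equation}

Let $\mu$ be an entry of $c$ of largest absolute value, and let $U=\{i:c_i=\mu\}$. For $i\in U$, the coefficient $c_i(c_i-c_k)$ in \eqref{eq:limit} is zero if $k\in U$. It is positive if $k\notin U$, since then
\[
2\mu(\mu-c_k)=(\mu-c_k)^2+(\mu^2-c_k^2)>0 .
\]
As the weights are nonnegative, \eqref{eq:limit} forces $\int_{I_n}a_{ik}\to0$ for all $i\in U$ and $k\notin U$. This contradicts \eqref{eq:cut} unless $U=\mathcal V$.
\end{proof}

\section{Proof of Lemma \ref{lem:switch}}\label{app:switch}
\begin{proof}
The weights are piecewise constant and take finitely many values. Put $T=\tau_{\max}+2\tau_{\min}$, and let $t$ be so large that every $\mathcal G_\ell$ has already been active. Either $\mathcal G_\ell$ is active throughout $[t,t+\tau_{\min})$, or it is off at some time in that interval. In the second case it returns by time $t+\tau_{\min}+\tau_{\max}$ and stays for at least $\tau_{\min}$. Thus each $\mathcal G_\ell$ is active for time at least $\tau_{\min}$ in $[t,t+T]$.

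Every nonempty $U\subsetneq\mathcal V$ receives an edge from outside in some $\mathcal G_\ell$. So \eqref{eq:cut} holds with $\delta$ equal to $\tau_{\min}$ times the smallest positive weight. The two special cases follow from Remark \ref{rem:basis} and from taking $M=1$.
\end{proof}

\begin{thebibliography}{13}

\bibitem{moreau}
L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{nussbaum}
R.~Nussbaum, ``Some remarks on a conjecture in parameter adaptive control,'' \emph{Systems \& Control Letters}, vol.~3, no.~5, pp.~243--246, 1983.

\bibitem{ortega}
R.~Ortega, A.~Astolfi, and N.~Barabanov, ``Nonlinear PI control of uncertain systems: An alternative to parameter adaptation,'' \emph{Systems \& Control Letters}, vol.~47, no.~3, pp.~259--278, 2002.

\bibitem{psillakis}
H.~E. Psillakis, ``Consensus in networks of agents with unknown high-frequency gain signs and switching topology,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3993--3998, 2017.

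\bibitem{transformation}
H.~E. Psillakis, ``PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems,'' arXiv:1803.09362, 2018.

\bibitem{wzs}
Q.~Wang, Y.~Zheng, and C.~Sun, ``Adaptive consensus control for nonlinear multi-agent systems with unknown control directions,'' in \emph{Proc. 38th Chinese Control Conference}, 2019, pp.~5871--5874.

\bibitem{wps2020}
Q.~Wang, H.~E. Psillakis, and C.~Sun, ``Adaptive cooperative control with guaranteed convergence in time-varying networks of nonlinear dynamical systems,'' \emph{IEEE Trans. Cybernetics}, vol.~50, no.~12, 2020.

\bibitem{wps}
Q.~Wang, H.~E. Psillakis, and C.~Sun, ``Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies,'' arXiv:1805.02932, 2018.

\bibitem{byrnes}
C.~I. Byrnes and C.~F. Martin, ``An integral-invariance principle for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~40, no.~6, pp.~983--994, 1995.

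\bibitem{lee}
T.-C. Lee, Y.~Tan, Y.~Su, and I.~Mareels, ``Invariance principles and observability in switched systems with an application in consensus,'' arXiv:2006.02021, 2020.

\bibitem{haskovec}
J.~Haskovec, ``A note on the consensus finding problem in communication networks with switching topologies,'' arXiv:1405.0971, 2014.

\bibitem{tao}
G.~Tao, ``A simple alternative to the Barb\u{a}lat lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~5, p.~698, 1997.

\bibitem{hale}
J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Krieger, 1980.

\end{thebibliography}
\end{document}
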